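# Inefficiency of the nonparametric maximum likelihood estimator for current status right-censored data, and a threshold for its root-n consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the product-limit maximum likelihood estimator (MLE) of a survival function from current status right-censored data. It is known to converge uniformly at the rate $n^{-1/3}\log^{1/3}n$. Under right censoring alone, or current status observation alone, the MLE of a restricted mean is asymptotically efficient. We prove that under both together it is not. After a deterministic centering it is $\sqrt n$-normal, with a variance strictly above the information bound. If an explicit correlation coefficient is below $\cos(\pi/5)$, no centering is needed and all maximizers of the likelihood are equivalent. Above this value some maximizers are not $\sqrt n$-consistent, and we find the exact exponent of the worst rate. Both effects come from the area enclosed by the errors of the two estimated sub-distribution functions. Subtracting an estimate of this area restores efficiency.

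## 1. Introduction

Let a failure time $T^\circ$ be right-censored by a time $U^\circ$, and let the subject be inspected once, at a time $T$. We observe $T$ and the indicators
$$\Delta^1=1\{T^\circ\le U^\circ,\ T^\circ\le T\},\qquad \Delta^2=1\{U^\circ<T^\circ,\ U^\circ\le T\},\qquad \Delta^3=1-\Delta^1-\Delta^2 .$$
These are current status data with two competing risks. The target, however, is the survival function $S$ of $T^\circ$, which is recovered from the two sub-distribution functions by the product-limit formula.

Estimators for current status data with competing risks were introduced in [10, 11], and smooth functionals in that model are discussed in [11, 14]. Groeneboom, Maathuis and Wellner [6, 7] found the rate and the local limit law of the MLE of the sub-distribution functions. Malov [15] studied the resulting product-limit estimator of $S$, and in [16] he bounded its uniform error by $O_P(n^{-1/3}\log^{1/3}n)$. We know of no limit distribution for this estimator or for its integrals, such as the restricted mean survival time.

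One would expect the integrals to be efficient. This is so for the Kaplan–Meier estimator [20], for the current status MLE [8, 9], and even for nonlinear integral functionals of the Grenander estimator [18]. We show that it is false here.

To see why, let $u_1,u_2$ be the errors of the estimated sub-distribution functions. The expansion of the product-limit formula contains a weighted area $\int u_2(s-)\,du_1(s)$. As is familiar from rough path theory [13], such a term is not controlled by $\sup|u|^2$. It is a sum of about $n^{1/3}$ nearly independent pieces of size $n^{-2/3}$, so it fluctuates exactly on the scale $n^{-1/2}$. It also depends on the order of nearly simultaneous jumps of $u_1$ and $u_2$. Such jumps occur at cone points of a planar random walk (compare [4]), and their frequency produces the threshold $\cos(\pi/5)$.

Section 2 describes the estimator and its local limit. The results are stated in Section 3 and proved in Section 4, with two technical lemmas left to the Appendix.

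## 2. The maximum likelihood estimate

Let $Q$ be the survival function of $U^\circ$, and let $G$ and $g$ be the distribution function and density of $T$. Fix $\gamma>0$. We assume throughout:

**(A)** *The variables $T^\circ,U^\circ,T$ are independent, positive and absolutely continuous. For some $\gamma^*>\gamma$, their densities are Lipschitz and strictly positive on $[0,\gamma^*]$.*

Decreasing $\gamma^*$, we may assume that this also holds slightly beyond $\gamma^*$. Put $F_k(t)=\mathbb P(\Delta^k=1\mid T=t)$. Thus $dF_1=-Q\,dS$, $dF_2=-S\,dQ$ and $F_3=SQ$. We write
$$F=(F_1,F_2)^\top,\quad f=F',\quad \Delta=(\Delta^1,\Delta^2)^\top,\quad \Sigma=\operatorname{diag}F-FF^\top .$$
An observation with $\Delta^k=1$ is said to have *type* $k$.

For a sample of size $n$ let $V_{nk}(t)=n^{-1}\sum_i\Delta_i^k1\{T_i\le t\}$ and $G_n=V_{n1}+V_{n2}+V_{n3}$. An MLE maximizes $\sum_{k=1}^3\int\log\tilde F_k\,dV_{nk}$ over pairs $\tilde F$ of sub-distribution functions on $(0,\infty)$ with $\tilde F_3=1-\tilde F_1-\tilde F_2\ge0$. Let $\mathcal M_n$ be the set of maximizers. Each of them gives an MLE of $S$,
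$$\tilde S(t)=\prod_{s\le t}\Bigl(1-\frac{d\tilde F_1(s)}{\tilde F_3(s-)}\Bigr).\tag{2.1}$$
The values of $\tilde F_k$ at the observations of types $k$ and $3$ are the same for all maximizers [6, Proposition 2.3]. The *canonical* MLE $\hat F_n$ is the one whose $k$th component increases only by jumps at observations of type $k$. It is the version used in [16], and we denote its product-limit estimator by $\hat S_n$.

Let $\tau$ be a jump point of $\hat F_{nk}$ and let $\tau<s\le\max_iT_i$. By [6, Corollary 2.10],
$$\int_{[\tau,s)}\bigl(dV_{nk}/\hat F_{nk}-dV_{n3}/\hat F_{n3}\bigr)\ge0,$$
with equality if $s$ is also a jump point. Following [16], multiply by $\hat F_{nk}$ between consecutive jumps, and put
$$\lambda_{nk}(t)=V_{nk}(t)-\int_0^t(\tilde F_k/\tilde F_3)\,dV_{n3},\qquad k=1,2 .$$
This function does not depend on $\tilde F\in\mathcal M_n$, and it is constant between observations of types $k$ and $3$. Hence, to the left of the last observation of type 3, every MLE satisfies
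$$\lambda_{nk}\ge0,\qquad \lambda_{nk}(t-)=0\quad\text{for }d\tilde F_k\text{-almost all }t.\tag{2.2}$$

We also need the local limit at a point $t\in(0,\gamma]$. With all functions evaluated at $t$, let
$$q_1=\frac{F_1}{1-F_2},\qquad q_2=\frac{F_2}{1-F_1},\qquad A=\begin{pmatrix}1&q_1\\q_2&1\end{pmatrix}.$$
Let $V(x)=fx^2/2+W(x)$, where $W$ is a two-sided planar Brownian motion with covariance $\Sigma/g$. By [7, Theorem 1.7], there is an almost surely unique pair $H$ of convex functions such that each coordinate $\lambda_k$ of $\lambda=A(V-H)$ is nonnegative, vanishes $dH_k'$-almost everywhere, and has zeros arbitrarily far out in both directions. Derivatives of convex functions are taken right-continuous. By [7, Theorem 1.8], $n^{1/3}\{\hat F_n(t+n^{-1/3}x)-F(t)\}$ converges in law to $H'(x)$ in the Skorohod topology. We put $Z(x)=H'(x)-fx$.

## 3. The limit distribution and the convergence rate

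Let $w$ have bounded variation and be positive on $(0,\gamma)$. We estimate
$$\mu(S)=\int_0^\gamma w(t)S(t)\,dt .$$
For $w=1$ this is the restricted mean $\mathbb E(T^\circ\wedge\gamma)$. Define
$$\chi(t)=\frac1{F_3(t)^2}\int_t^\gamma wS\,ds,\qquad \varphi=\Bigl(\frac wQ-\chi f_2,\ \chi f_1\Bigr)^\top,$$
$$\psi(T,\Delta)=-\frac{\varphi(T)^\top(\Delta-F(T))}{g(T)}1\{T\le\gamma\},\qquad \sigma_0^2=\mathbb E\psi^2=\int_0^\gamma\frac{\varphi^\top\Sigma\varphi}{g}\,dt .$$

The number $\sigma_0^2$ is the information bound in the sense of [19, Chapter 25]. Indeed, let $z$ be smooth with compact support in $(0,\gamma)$. For small $\varepsilon$ the pair $F+\varepsilon z$ belongs to the model. This path has score $z^\top\Sigma^{-1}(\Delta-F)$. The derivative of $\mu$ along it is $-\int\varphi^\top z\,dt$, which is the covariance of the score with $\psi$. Finally, $\psi$ lies in the closure of these scores.

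The remaining quantities are
$$v(t)=\lim_{L\to\infty}\frac1L\operatorname{Var}\int_0^LZ_2(x-)\,dZ_1(x),\qquad \sigma_1^2=\int_0^\gamma\chi^2v\,dt,$$
where $Z$ is the local limit at $t$, and
$$\rho=\sqrt{\frac{F_1F_2}{(1-F_1)(1-F_2)}},\qquad p=\frac{\pi}{\arccos(-\rho)},\qquad \beta=\frac{2p(\gamma)-1}{3}.$$
The function $\rho$ is increasing and less than one, so $\beta>1/3$. Moreover, $\beta>1/2$ exactly when $\rho(\gamma)<\cos(\pi/5)$.

**Theorem 3.1.** *Under (A), the limit $v(t)$ exists and is positive for every $t\in(0,\gamma]$, and $0<\sigma_1^2<\infty$. There are constants $b_n$, with $b_n=O(n^{-\nu})$ for all $\nu<\min(\beta,8/15)$, such that*
$$\sqrt n\,\bigl\{\mu(\hat S_n)-\mu(S)-b_n\bigr\}\xrightarrow{d}N(0,\sigma_0^2+\sigma_1^2).$$
*In particular, $\mu(\hat S_n)$ is asymptotically inefficient at every distribution satisfying (A).*

**Theorem 3.2.** *Assume (A).*

*(i) If $\rho(\gamma)<\cos(\pi/5)$, then $\sup_{\mathcal M_n}|\mu(\tilde S)-\mu(\hat S_n)|=o_P(n^{-1/2})$, and for every choice of MLE*
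$$\sqrt n\,\{\mu(\tilde S)-\mu(S)\}\xrightarrow{d}N(0,\sigma_0^2+\sigma_1^2).$$

*(ii) If $\rho(\gamma)\ge\cos(\pi/5)$, then*
$$\sup_{\mathcal M_n}|\mu(\tilde S)-\mu(S)|=n^{-\beta+o_P(1)} .$$
*Hence for $\rho(\gamma)>\cos(\pi/5)$ there are MLEs which are not $\sqrt n$-consistent.*

**Remark 3.1.** We have $\rho\le(1-F_3)/(1+F_3)$, with equality when $S=Q$. So (i) applies whenever $S(\gamma)Q(\gamma)>1-2/\sqrt5\approx0.106$, and this constant cannot be lowered. As $\rho(\gamma)\to1$, the exponent $\beta$ decreases to $1/3$. Part (ii) concerns the worst maximizer. We do not determine whether the centering $b_n$ of the canonical MLE is needed in that range.

The area can be estimated and removed. Let $\bar F$ be an absolutely continuous pilot estimator such that, for some $\delta>0$,
$$\sup_{[0,\gamma]}|\bar F-F|=O_P(n^{-1/3}),\qquad \int_0^\gamma|\bar F'-f|\,dt=O_P(n^{-1/6-\delta}).\tag{3.1}$$
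A frequency polygon will do. Cut $[0,\gamma]$ into $\lceil n^{1/5}\rceil$ equal bins, assign to each midpoint the proportions of types 1 and 2 in its bin, and extend linearly. By Bernstein's inequality the errors of the values and slopes are $O_P(n^{-2/5}\log^{1/2}n)$ and $O_P(n^{-1/5}\log^{1/2}n)$. Put
$$S_n^*(t)=\tilde S(t)\exp\Bigl\{\int_0^t\frac{\tilde F_2(s-)-\bar F_2(s)}{\bar F_3(s)^2}\,d(\tilde F_1-\bar F_1)(s)\Bigr\}.$$

**Theorem 3.3.** *Under (A) and (3.1), for any value of $\rho(\gamma)$ and uniformly over $\mathcal M_n$,*
$$\mu(S_n^*)-\mu(S)=\frac1n\sum_{i=1}^n\psi(T_i,\Delta_i)+o_P(n^{-1/2}).$$
*Thus $\mu(S^*_n)$ is asymptotically efficient.*

The same analysis gives the pointwise limit law.

**Corollary 3.1.** *Under (A), $\sup_{[0,\gamma]}|\hat S_n-S+(\hat F_{n1}-F_1)/Q|=o_P(n^{-1/3})$. Consequently $n^{1/3}\{\hat S_n(t)-S(t)\}\xrightarrow{d}-Z_1(0)/Q(t)$ for $t\in(0,\gamma]$.*

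## 4. Proofs

A time change equal to $G$ on $[0,\gamma^*]$ preserves (A) and the class of weights $w$. It also preserves $\chi$, $\psi$, $\rho$ and the measure $v\,dt$, since it replaces $Z(x)$ by $Z(x/g)$. We therefore assume $g=1$ on $[0,\gamma^*]$.

For vectors, $|\cdot|$ is the maximum norm, $y_+=y_1+y_2$ and $\mathbf 1=(1,1)^\top$. Positive constants $C,c$ may change from line to line. Let
$$B=I+F\mathbf 1^\top/F_3=\operatorname{diag}(B_{11},B_{22})\,A .$$
Then $B_{kk}\ge1$ and $B^{-1}=I-F\mathbf 1^\top$. The matrix $B\Sigma B^\top=\operatorname{diag}F+FF^\top/F_3$ has correlation $\rho$.

We use two facts about planar Brownian motion with correlation $\rho$, killed on leaving the open positive quadrant. See [1], or [2, Example 2 and Lemma 18].

- **(C1)** Started at $z$, it survives until time 1 with probability at most $C|z|^p$.
- **(C2)** For $z,y$ in a compact subset of the quadrant and $a\ge1$, its transition density at time 1 from $z/a$ to $y$ is at least $ca^{-p}$.

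After standardization the quadrant is a wedge of angle $\arccos(-\rho)$. So (C1) holds with exponent $p(\gamma)$ for all $\rho\in[0,\rho(\gamma)]$.

The first four lemmas concern the local problem. Its parameter $\vartheta=(f,A,\Gamma)$, where $\Gamma$ is the covariance of $W$, ranges over the values
$$\vartheta(t)=(f(t),A(t),\Sigma(t)/t),\qquad 0\le t\le\gamma,$$
with $\Gamma=\operatorname{diag}f(0)$ at $t=0$. This is a compact set on which $f_k>0$, $\Gamma$ is positive definite, and $q_k\le\bar q<1$. All bounds are uniform on it.

Let $V$ be continuous. Call a pair $H$ of convex functions an *$\varepsilon$-solution* for $V$ on an open interval if, on that interval, $\lambda=A(V-H)$ satisfies $\lambda_k\ge-\varepsilon$ everywhere and $\lambda_k\le\varepsilon$ on the support of $dH_k'$. A *solution* is a $0$-solution. The *error* of $H$ is $H'(x)-fx$. The first lemma is a local version of Marshall's inequality [17] for this system.

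**Lemma 4.1.** *Let $H,\tilde H$ be $\varepsilon$-solutions for the same $V$ on $(x-d,x+d)$, with errors bounded by $M\ge1$. If $d\ge CM$, then*
$$|\tilde H(x)-H(x)|\le C\varepsilon+CM^2e^{-cd/M}.$$
*The constants do not depend on $V$.*

*Proof.* Every subinterval of length $\ell=3M/\min_kf_k$ meets the supports of $dH_k'$ and of $d\tilde H'_k$. Let $D=\tilde H-H$. Then $(AD)_k=\lambda_k-\tilde\lambda_k$ is at most $2\varepsilon$ on the first support and at least $-2\varepsilon$ on the second. It is $4M$-Lipschitz, so $|D|\le C(\varepsilon+M^2)$ throughout.

On a gap of the support of $dH_1'$, the function $D_1$ is convex. It is therefore bounded above by its values at the ends of the gap, where $D_1\le2\varepsilon+\bar q|D_2|$. Exchanging the coordinates and the two solutions gives
$$|D(y)|\le2\varepsilon+\bar q\sup_{|y'-y|\le\ell}|D(y')| .$$
Iterating this inequality proves the lemma. ∎

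**Lemma 4.2.** *Let $V=P+W$, where $P$ is deterministic and $f_k/2\le P_k''\le2f_k$. There is a solution $H=H[V]$ on $\mathbb R$ such that, for all $x$ and $M$,*
$$\mathbb P\Bigl(\sup_{[x,x+1]}\bigl(|H'-P'|+|H-V|\bigr)>M\Bigr)\le Ce^{-cM^{3/2}}.\tag{4.1}$$
*The map $V\mapsto H[V]$ commutes with shifts, with the reflection $x\mapsto-x$, and with adding affine functions.*

*Proof.* Let $\underline V_k$ be the greatest convex minorant of $V_k$, and let $k'=3-k$. Start from $H_2=\underline V_2$. For $k=1,2,1,2,\dots$ in turn, replace $H_k$ by the greatest convex minorant of $V_k+q_k(V_{k'}-H_{k'})$.

The first $H_1$ is at least $\underline V_1$. If $H_k\ge\underline V_k$, the next iterate satisfies $V_{k'}-H_{k'}\ge-q_{k'}(V_k-\underline V_k)$. Since $q_1q_2<1$, the following $H_k$ is again at least $\underline V_k$. Hence all iterates satisfy
$$|V-H|\le(V-\underline V)_1+(V-\underline V)_2 .$$
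Each update reverses order, so the iterates $H_2$ increase and the iterates $H_1$ decrease. Being convex, they converge locally uniformly. In the limit $\lambda\ge0$. Near a point where $\lambda_k>0$, all late iterates $H_k$ are affine, and so is the limit. Thus the limit is a solution, and it has the stated equivariance.

Comparison with a line of slope $P_k'(x)$ gives
$$V_k(x)-\underline V_k(x)\le\sup_y\{|W_k(y)-W_k(x)|-f_k(y-x)^2/4\}.$$
Splitting the range of $y$ at the distances $2^j\sqrt M$ gives the tail (4.1) for $|H-V|$. The tail for $H'-P'$ follows from $H_k(x)-H_k(x-1)\le H_k'(x)\le H_k(x+1)-H_k(x)$. ∎

From now on $V=fx^2/2+W$, $H=H[V]$, and $Z$ is the error of $H$. By uniqueness this is the process of Section 2, with covariance $\Gamma$. By equivariance $Z$ is stationary. With $\phi(x)=\max(1-|x|,0)$, define the local areas of a path $z$ by
$$\alpha_i(z)=\int\phi(x-i)\,z_2(x-)\,dz_1(x),\qquad \alpha_i=\alpha_i(Z).$$

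**Lemma 4.3.** *Let $0<\kappa<\min(p(\gamma)-1,1/2)$, $0<\varepsilon\le1/2$ and $M\ge1$. There is a random variable $\omega$ with $\mathbb E\omega\le CM^C\varepsilon^{2\kappa}$ and the following property. If $\tilde H$ is an $\varepsilon$-solution for $V$ on $(-4,4)$ with error $\tilde Z$, and if $|\tilde H-H|\le\varepsilon$ and $|Z|,|\tilde Z|\le M$ there, then $|\alpha_0(\tilde Z)-\alpha_0|\le\omega$.*

*Moreover, $Z_1$ and $Z_2$ almost surely have no common jump.*

*Proof.* Let $e=\tilde Z-Z$. Integration by parts gives
$$\alpha_0(\tilde Z)-\alpha_0=\int\phi\,e_2(x-)\,d\tilde H_1'-\int\phi\,e_1\,dH_2'+\int\{(\phi f_2-\phi'Z_2)e_1-\phi f_1e_2\}\,dx .$$
Since $e=(\tilde H-H)'$, a further integration by parts bounds the last integral by $CM\varepsilon$. The measures $dH_k'$ and $d\tilde H_k'$ have mass at most $CM$ on $[-1,1]$, and both are carried by $N_k=\{\lambda_k\le3\varepsilon\}$. By symmetry between the coordinates, it is enough to bound $|e_2(x\pm)|$ for $x\in N_1\cap[-1,1]$.

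Let $X=AW$, a Brownian motion with correlation at most $\rho(\gamma)$. Call a point $x$ *$k$-low* if
$$X_k(y)\ge X_k(x)-3\varepsilon-2M|y-x|\qquad\text{for all }|y|<4 .$$
Since $\lambda\ge0$ and $\lambda-X$ is $2M$-Lipschitz, every point of $N_k$ is $k$-low.

For $r=2^j\varepsilon^2\le1/2$, $j\ge0$, let $\mathcal E_r$ be the following event. There are points $x_1\le x\le x_2$, with $|x|\le1$, such that $x$ is 1-low, $x_1$ and $x_2$ are 2-low, and $x_2-x_1\le r$. For $j\ge1$ we also require $x_2-x_1>r/2$.

On a gap of $N_2$ of length $d$, the function $\tilde H_2-H_2$ is affine, so $|e_2|\le2\varepsilon/d$ there. Also $|e_2|\le2M$ everywhere. Hence
$$|e_2(x\pm)|\le8\varepsilon+CM\sum_r\min(1,\varepsilon/r)1_{\mathcal E_r},\qquad x\in N_1\cap[-1,1].\tag{4.2}$$

Fix $p'$ with $1+\kappa<p'<\min(p(\gamma),3/2)$. On $\mathcal E_r$ the three points lie in one of $O(1/r)$ fixed intervals $J$ of length $2r$. Put $\eta=3\varepsilon+4Mr$, and let $\xi$ be $\eta$ plus the oscillation of $X$ on $J$.

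Moving a distance $s\le1$ outward from either end of $J$, both coordinates of $X$ change by at least $-\xi-2Ms$. Restrict this to $s\le M^{-2}$ and rescale, so that the drift is bounded. Remove the drift by the Cameron–Martin formula and Hölder's inequality, and apply (C1) on both sides of $J$. Given the increments in $J$, these outer conditions have probability at most $C(M\xi)^{2p'}$.

For $j\ge1$ there is also a condition inside $J$. Cut $J$ into eight equal pieces. The minima of $X_2$ over two non-adjacent pieces must differ by at most $\eta$. This difference contains an independent Gaussian increment of variance at least $cr$, so the condition has probability at most $C\eta/\sqrt r$. For $j=0$ this bound exceeds one and may be inserted freely.

All moments of $\xi/(M\sqrt r)$ are bounded, and $\eta/\sqrt r\ge\varepsilon$. By Hölder's inequality, for every $\delta>0$,
$$\mathbb P(\mathcal E_r)\le CM^C\varepsilon^{-\delta}\,r^{p'-1}\,\frac{\varepsilon+r}{\sqrt r}.$$
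The sum in (4.2) therefore has expectation at most
$$CM^C\varepsilon^{1-\delta}\sum_rr^{p'-3/2}\le CM^C\varepsilon^{2p'-2-\delta}.$$
Taking $\delta$ small proves the first claim.

If $|Z|\le M$ on $(-4,4)$, a common jump in $[-1,1]$ implies $\mathcal E_{\varepsilon^2}$ for every $\varepsilon$. The probability of this event tends to zero with $\varepsilon$, which proves the second claim. ∎

**Lemma 4.4.** *The sequence $(\alpha_i)$ is stationary and centered, with bounded moments of every order. For $m\ge1$,*
$$\bigl\|\alpha_0-\mathbb E(\alpha_0\mid W(x),|x|\le m)\bigr\|_4\le Ce^{-c\sqrt m},\tag{4.3}$$
$$\bigl|\mathbb E\,\alpha_0\{W(m)-W(-m)\}\bigr|\le Ce^{-c\sqrt m}.\tag{4.4}$$
*Furthermore, $\operatorname{Var}(\alpha_1+\dots+\alpha_L)=Lv_0(\vartheta)+O(1)$, where $v_0$ is continuous and strictly positive.*

*Proof.* The moment bounds follow from (4.1). Reflecting $W$ replaces $Z(x)$ by $-Z((-x)-)$. As there are no common jumps, it replaces $\alpha_0$ by $-\alpha_0$. Thus $\mathbb E\alpha_0=0$.

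*A comparison.* Let $\tilde H$ be a random solution for $V$ on $(-m,m)$ whose error $\tilde Z$ has tails as in (4.1) on that interval. For large $m$ we claim that
$$\|\alpha_0(\tilde Z)-\alpha_0\|_4+\Bigl\|\int\phi\,d(\tilde Z_1-Z_1)\Bigr\|_4\le Ce^{-c\sqrt m}.\tag{4.5}$$
Indeed, both errors are bounded by $M=\sqrt m$ outside an event of probability $Cme^{-cm^{3/4}}$. Lemma 4.1 then gives $|\tilde H-H|\le Ce^{-c\sqrt m}$ on $(-4,4)$. The integral in (4.5) is a second difference of $\tilde H_1-H_1$, and Lemma 4.3 applies to the areas. This gives (4.5) in $L^1$, and interpolation with higher moments gives it in $L^4$.

Resampling the increments of $W$ outside $[-m,m]$ now proves (4.3). Hence the covariances of $(\alpha_i)$ are $O(e^{-c\sqrt{|i|}})$, and the variance formula holds with $v_0=\sum_i\mathbb E\alpha_0\alpha_i$.

*Continuity.* Let $\vartheta'\to\vartheta$, and drive both problems by one standard Brownian motion. By (4.1), the solution for $\vartheta'$ is an $o_P(1)$-solution for $\vartheta$ on each $(-m,m)$. The argument for (4.5), with $m\to\infty$ last, shows that each $\alpha_i$ converges in probability, and hence in $L^2$. The series for $v_0$ converges uniformly, so $v_0$ is continuous.

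*Proof of (4.4).* Let $y\in\mathbb R^2$ with $|y|\le m^{-1/2}$. Add to $W$ the drift $y$ on $[-m,m]$, and let $H^y,Z^y$ be the resulting solution and error. The new law of the driving process has density
$$1+y^\top\Gamma^{-1}\{W(m)-W(-m)\}+R,\qquad\|R\|_2\le Cm|y|^2 .$$
By the Cauchy–Schwarz inequality, $Z^y$ has tails as in (4.1). The pair $H^y(x)-yx$ is a solution for $V$ on $(-m,m)$, and
$$\alpha_0(Z^y)=\alpha_0(Z^y-y)+y_2\int\phi\,dZ_1^y .$$
Stationarity gives $\mathbb E\int\phi\,dZ_1=0$. So (4.5) yields $|\mathbb E\alpha_0(Z^y)|\le Ce^{-c\sqrt m}$. Computing the same expectation with the density gives
$$\bigl|y^\top\Gamma^{-1}\mathbb E\,\alpha_0\{W(m)-W(-m)\}\bigr|\le Ce^{-c\sqrt m}+Cm|y|^2 .$$
Take $|y|=e^{-c\sqrt m/2}$.

*Positivity.* Choose a smooth loop $z^0$, supported in $[0,1]$, with $|(z_k^0)'|\le f_k/2$ and $a=\int z^0_2\,dz^0_1\ne0$. For an integer $R$ put $z(x)=Rz^0(x/R)$. Add the drift $z$ to $W$, and let $Z^z$ be the error of the new solution. By Lemma 4.2, $Z^z-z$ has tails as in (4.1), uniformly in $R$. Expanding the area and integrating one cross term by parts, we get
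$$\sum_{|i|\le2R}\mathbb E\alpha_i(Z^z)=aR^2+O(R).$$
For $|i|>2R$ the drift vanishes within distance $|i|/2$ of $i$. So (4.5) gives $|\mathbb E\alpha_i(Z^z)|\le Ce^{-c\sqrt{|i|}}$, uniformly in $R$. We can therefore fix $R$ with $a_R=\sum_{i\in\mathbb Z}\mathbb E\alpha_i(Z^z)\ne0$.

Let $1+D_j$ be the Cameron–Martin density for the drift $z(\cdot-jR)$. The $D_j$ are independent and centered, with a common finite variance. Also
$$\mathbb E\Bigl[D_j\sum_{i=1}^{LR}\alpha_i\Bigr]=\sum_{i=1}^{LR}\mathbb E\alpha_{i-jR}(Z^z)\longrightarrow a_R\qquad\text{as }\min(j,L-j)\to\infty .$$
Bessel's inequality gives $Rv_0\ge a_R^2/\operatorname{Var}D_0>0$. ∎

The scaling $H\mapsto a^2H(\cdot/a)$ multiplies both $\Gamma$ and the variance of the area per unit length by $a^3$. Also $\int_0^LZ_2(x-)\,dZ_1-\sum_{i=1}^L\alpha_i$ is bounded in $L^2$. Hence $v(t)=t\,v_0(\vartheta(t))$, which proves the first sentence of Theorem 3.1.

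We turn to the sample. Fix $\gamma'\in(\gamma,\gamma^*)$, and let $u=\tilde F-F$ for $\tilde F\in\mathcal M_n$. We write $O^*(a_n)$ for a quantity bounded by $a_n\log^Cn$ with probability tending to one, simultaneously for all MLEs and all values of the free variables. The increment of a function $Y$ over an interval $I$ is $Y(I)$. Put
$$M_n(t)=\frac1n\sum_{T_i\le t}B(T_i)\{\Delta_i-F(T_i)\},\qquad t_0=n^{-1/5},\qquad r(t)=\Bigl(\frac{(t\vee t_0)\log n}{n}\Bigr)^{1/3}.$$
The summands of $M_n$ have coordinates $\Delta^k-F_k\Delta^3/F_3$, so $M_n$ is the martingale used in [16]. The next lemma sharpens the uniform rate of [16] near the origin.

**Lemma 4.5.** *With probability tending to one, $|u(t)|\le Cr(t)$ and $|\lambda_n(t)|\le Cr(t)^2$ for all $t\le\gamma'$ and all MLEs. For intervals $I\subset[0,\gamma']$ of length at most $n^{-1/3}\log^4n$,*
$$\lambda_n(I)=M_n(I)-\int_IBu\,ds+O^*(n^{-1}).\tag{4.6}$$

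*Proof.* The MLE is consistent in $L^1(G)$ [6, Corollary 3.2], hence uniformly on $[0,\gamma^*]$ by monotonicity. So we may assume that $\hat F_{n3}\ge c$ there, that (2.2) holds there, and that both components have jumps close to $\gamma^*$.

Let $dW_{nk}=dV_{nk}-F_k\,dG_n$. Apply Bernstein's inequality on a grid of mesh $1/n$. With probability tending to one, for all intervals $I\subset[0,\gamma^*]$,
$$|W_{nk}(I)|\le C\sqrt{|I|\,(\sup I)\,n^{-1}\log n}+Cn^{-1}\log n.\tag{4.7}$$
The same bound without the factor $\sup I$ holds for $G_n(I)-|I|$ and for $V_{n3}(I)-\int_IF_3\,ds$.

Let $I$ have $t$ as an endpoint, and put $r=r(t)$. These bounds give $|W_{nk}(I)|\le Cr(r+|I|)$. When $|I|\ge r$, they also give $\int_I|F_k-F_k(t)|\,dG_n\ge c|I|^2$.

Since $d\lambda_{n+}=dG_n-dV_{n3}/\tilde F_3$, we have the identity
$$d\lambda_{nk}-\tilde F_k\,d\lambda_{n+}=dW_{nk}-u_k\,dG_n.\tag{4.8}$$
Apply it to the canonical MLE. Let $\tau\le t<\tau'$ be consecutive jumps of $\hat F_{nk}$, and let $y=\hat F_{nk}(t)$. By (2.2), $\lambda_{nk}-y\lambda_{n+}\le0$ at $\tau-$ and at $\tau'-$. Integrate (4.8) over $I=[\tau,t]$ if $y\ge F_k(t)$, and over $I=(t,\tau')$ otherwise. In both cases
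$$\lambda_{nk}(t)-y\lambda_{n+}(t)\le|W_{nk}(I)|-\int_I|F_k-F_k(t)|\,dG_n\le Cr^2 .$$
Before the first jump the left side is zero. Summing over $k$ gives $\hat F_{n3}\lambda_{n+}\le Cr^2$. This proves the bound on $\lambda_n$, on an interval slightly longer than $[0,\gamma']$.

For any MLE, (4.8) and integration by parts now give $|\int_Iu_k\,dG_n|\le Cr^2$ for $I=(t,t+r]$ and $I=(t-r,t]$. Since $\tilde F_k$ is monotone, $|u_k(t)|\le Cr$. For $t<r$ the lower bound follows from $u_k\ge-F_k$.

Finally, $d\lambda_n=dM_n-(Bu/\tilde F_3)\,dV_{n3}$. On the intervals in (4.6), the supremum and the variation of $Bu/\tilde F_3$ are $O^*(n^{-1/3})$. Replacing $dV_{n3}$ by $F_3\,ds$ thus costs $O^*(n^{-1})$, and so does replacing $F_3/\tilde F_3$ by one. ∎

**Lemma 4.6.** *For $t\le\gamma$,*
$$\log\frac{S(t)}{\tilde S(t)}=\frac{u_1(t)}{F_3(t)}+\int_0^t\frac{f_1u_2-f_2u_1}{F_3^2}\,ds+\int_0^t\frac{u_2(s-)\,du_1(s)}{F_3^2}+O^*(n^{-2/3}).\tag{4.9}$$
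*Consequently*
$$\mu(\tilde S)-\mu(S)=\frac1n\sum_i\psi(T_i,\Delta_i)-\int_0^\gamma\chi\,u_2(s-)\,du_1(s)+O^*(n^{-2/3}).\tag{4.10}$$

*Proof.* The jumps of $u_1$ are $O^*(n^{-1/3})$ and their sum is at most one. Expand the logarithm in (2.1), and use $1/\tilde F_3=1/F_3+u_+/F_3^2+O^*(n^{-2/3})$. Up to $O^*(n^{-2/3})$, the left side of (4.9) equals
$$\int_0^t\frac{du_1}{F_3}+\int_0^t\frac{u_+f_1}{F_3^2}\,ds+\int_0^t\frac{u_2(s-)\,du_1}{F_3^2}+\int_0^t\frac{u_1(s-)\,du_1}{F_3^2}+\sum_{s\le t}\frac{\{u_1(s)-u_1(s-)\}^2}{2F_3^2}.$$
The last two terms add up to $\frac12\int_0^tF_3^{-2}\,d(u_1^2)=O^*(n^{-2/3})$. Integrating the first term by parts gives (4.9).

Summing (4.6) gives $\int_0^tBu\,ds=M_n(t)+O^*(n^{-2/3})$. Hence, for any fixed $z$ of bounded variation,
$$\int_0^tz^\top u\,ds=\int_0^tz^\top B^{-1}dM_n+O^*(n^{-2/3}).\tag{4.11}$$
All terms in (4.9) are $O^*(n^{-1/3})$. Exponentiate, integrate against $wS$, and use Fubini's theorem and (4.11) with $z=\varphi$. This gives (4.10). ∎

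We approximate the area by a sum over blocks. Strong approximation followed by blocking is the method used for $L_p$ errors of monotone estimators in [3, 5]. Let
$$L=\lceil\log^3n\rceil,\qquad h_j=(t_j/n)^{1/3},\qquad t_{j+1}=t_j+Lh_j,\qquad I_j=(t_j,t_{j+1}],$$
and let $I_{-1}=(0,t_0]$. It takes $O(n^{1/3})$ blocks to cover $(0,\gamma']$.

For a standard Brownian motion $\mathbb B$ in $\mathbb R^3$, define the $2\times3$ matrix $\Psi$ by
$$(\Psi\,d\mathbb B)_k=\sqrt{F_k}\,d\mathbb B_k-F_kF_3^{-1/2}\,d\mathbb B_3 .$$
Then $\Psi\Psi^\top=B\Sigma B^\top$. We construct a two-sided $\mathbb B$ such that
$$M_n(I)=n^{-1/2}\int_I\Psi\,d\mathbb B+O^*(n^{-1})\qquad\text{for intervals }I\subset I_j.\tag{4.12}$$

Condition on the numbers $n_j$ of observations in the blocks. Order the sample space over $I_j$ first by type and then by time. The probability integral transform turns the observations in $I_j$ into a uniform sample. By [12], its counting function is $n_jx+\sqrt{n_j}\{\mathbb W(x)-x\mathbb W(1)\}+O(\log n)$ outside an event of probability $n^{-2}$, where $\mathbb W$ is a Brownian motion.

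The three pieces of $\mathbb W$ define $\mathbb B$ on $I_j$ through $d\mathbb W=\sqrt{F_k/|I_j|}\,d\mathbb B_k$. The terms linear in $x$ cancel in $dM_{nk}=dV_{nk}-(F_k/F_3)\,dV_{n3}$. Since $\sqrt{n_j/|I_j|}-\sqrt n=O^*(|I_j|^{-1/2})$, we obtain (4.12).

In this construction, the increments of $\mathbb B$ on $I_j$ are a function of the observations in $I_j$ and of an independent auxiliary variable attached to $I_j$. Outside the blocks we extend $\mathbb B$ independently.

For $j\ge0$ with $t_j\le\gamma$, let
$$W^j(x)=n^{-1/2}h_j^{-2}(B^{-1}\Psi)(t_j)\{\mathbb B(t_j+h_jx)-\mathbb B(t_j)\}.$$
Its covariance is $\Sigma(t_j)/t_j$. Let $Z^j$ be the error of the solution with parameter $\vartheta(t_j)$ driven by $W^j$. Put
$$Y_j=\sum_{i=0}^{L-1}\alpha_i(Z^j),\qquad \tilde Y_j=\sum_{i=0}^{L-1}\alpha_i\bigl(h_j^{-1}u(t_j+h_j\,\cdot)\bigr).$$

**Lemma 4.7.** *For a Lipschitz function $a$ and $t\le\gamma$,*
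$$\int_0^ta\,u_2(s-)\,du_1(s)=\sum_{t_j\le t}a(t_j)h_j^2\tilde Y_j+O^*(n^{-8/15}).\tag{4.13}$$
*For every $\nu<\min(\beta,8/15)$,*
$$\sup_{\mathcal M_n}\sum_jh_j^2|\tilde Y_j-Y_j|=O_P(n^{-\nu}).\tag{4.14}$$

*Proof.* The sum in (4.13) is the integral of
$$\sum_{t_j\le t}a(t_j)\sum_{i=0}^{L-1}\phi\bigl((s-t_j)/h_j-i\bigr)$$
against $u_2(s-)\,du_1(s)$. Since $h_{j+1}/h_j=1+O^*(n^{-1/5})$, this function differs from $a1_{[0,t]}$ by $O^*(n^{-1/5})$. The exceptions are $[0,t_0]$ and an interval of length $O^*(n^{-1/3})$ around $t$, where the difference is bounded. Now $|u|=O^*(n^{-1/3})$, and the variation of $u_1$ on an interval $I$ is $O^*(|I|+n^{-1/3})$. This proves (4.13).

Define $\tilde H$ by
$$\tilde H'(x)=h_j^{-1}\{\tilde F(t_j+h_jx)-F(t_j)\},\qquad \tilde H(0)=-h_j^{-2}B(t_j)^{-1}\lambda_n(t_j).\tag{4.15}$$
On $(-2L,2L)$ its error differs from $h_j^{-1}u(t_j+h_jx)$ by a function which, together with its derivative, is $O^*(h_j)$. This difference contributes $O^*(n^{-2/3})$ to (4.14).

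In (4.6) and (4.12), freeze $B$ and $\Psi$ at $t_j$. The cost is $O^*(n^{-1})$, because $|\Psi'|\le Ct_j^{-1/2}$ on the window and $h_j^{3/2}t_j^{-1/2}=n^{-1/2}$. With $V^j=f(t_j)x^2/2+W^j$ we obtain
$$B(t_j)(V^j-\tilde H)(x)=h_j^{-2}\lambda_n(t_j+h_jx)+O^*(h_j^{-2}n^{-1}),\qquad |x|<2L .$$
By (2.2), $\tilde H$ is an $\varepsilon_j$-solution for $V^j$, where $\varepsilon_j=n^{-1/3}t_j^{-2/3}\log^Cn$.

By Lemma 4.5 and (4.1), the errors of all $\tilde H$ and all $H[V^j]$ are bounded by $M=\log n$ on $(-2L,2L)$, with probability tending to one. Lemma 4.1 gives $|\tilde H-H[V^j]|\le C\varepsilon_j$ on $(-4,L+4)$. Apply Lemma 4.3 around each $i$. Apart from the contribution $O^*(n^{-2/3})$, the left side of (4.14) is then bounded by a variable with expectation at most
$$\log^Cn\sum_j|I_j|\,h_j\varepsilon_j^{2\kappa}\le n^{-(1+2\kappa)/3}\log^Cn\int_0^{\gamma'}t^{(1-4\kappa)/3}\,dt .$$
The integral is finite. Let $\kappa$ approach $\min(p(\gamma)-1,1/2)$. ∎

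**Lemma 4.8.** *The pair*
$$\Bigl(n^{-1/2}\sum_i\psi(T_i,\Delta_i),\ \ \sqrt n\sum_j\chi(t_j)h_j^2Y_j\Bigr)$$
*converges in law to $N(0,\operatorname{diag}(\sigma_0^2,\sigma_1^2))$. For bounded $a$, the partial sums of $a(t_j)h_j^2Y_j$ are uniformly $O_P(n^{-1/2})$.*

*Proof.* Let $m=\lceil\log^{5/2}n\rceil$. Replace each $\alpha_i(Z^j)$ by its conditional expectation given the increments of $W^j$ on $[i-m,i+m]$, and call the resulting sums $Y_j^m$. By (4.3), the error is smaller than every power of $n$.

The $Y^m_j$ with even $j$ are independent, as are those with odd $j$. They are centered with variance $O(L)$, and $nh_j^4L=t_j|I_j|$. Kolmogorov's inequality proves the second claim.

The terms of $Y_j^m$ with $i<m$ or $i>L-m$ have a sum of variance $O(m)$. Since $m/L\to0$, the same calculation allows us to drop them. The remainder $Y_j'$ depends only on the increments of $\mathbb B$ in $I_j$.

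By (4.12), the first coordinate is $-\int_0^\gamma\varphi^\top B^{-1}\Psi\,d\mathbb B+o_P(1)$. We may replace the integrand by a constant on each block. The pair is then a sum of independent centered vectors, and Lyapunov's condition holds with fourth moments. By (4.4), the covariance of $Y_j'$ with $\mathbb B(I_j)$ is smaller than every power of $n$. The variance of the second coordinate is
$$\sum_j\chi(t_j)^2\,t_j|I_j|\,\{v_0(\vartheta(t_j))+o(1)\}\longrightarrow\sigma_1^2 .$$
This proves the first claim. ∎

**Proof of Theorem 3.1.** Take $\tilde F=\hat F_n$. In view of (4.10), (4.13) and Lemma 4.8, we must show that $\sum_j\chi(t_j)h_j^2(\tilde Y_j-Y_j)$ is deterministic up to $o_P(n^{-1/2})$.

Let $J_j=(t_j-2Lh_j,t_j+2Lh_j)$. A *local fit* is a pair $(F^\circ,\lambda^\circ)$ of right-continuous $\mathbb R^2$-valued step functions on $J_j$ such that:

- $F_k^\circ$ is nondecreasing and $|F^\circ-F|\le h_j\log n$;
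- $0\le\lambda_k^\circ\le1$ and $d\lambda_k^\circ=dV_{nk}-(F_k^\circ/F_3^\circ)\,dV_{n3}$, where $F_3^\circ=1-F_+^\circ$;
- $F_k^\circ$ jumps only at observations $\tau$ of type $k$ with $\lambda_k^\circ(\tau-)=0$.

With probability tending to one, $(\hat F_n,\lambda_n)$ is a local fit on every $J_j$. Its values depend only on the ordered sequence of types, so they lie in a finite set depending on $n$. Among local fits with values in that set, choose the lexicographically first. Let $Y_j^\circ$ be $\tilde Y_j$ computed from this fit, or zero if there is none. Lemma A.1 and integration by parts give $h_j^2(Y_j^\circ-\tilde Y_j)=O^*(n^{-2})$.

Let $\eta_j=\chi(t_j)h_j^2(Y_j^\circ-Y_j^m)$, replaced by zero if its modulus exceeds $d_n=n^{-2/3}\log^6n$. With probability tending to one no replacement occurs, since all local areas are $O(\log^2n)$. By (4.14), $\sum|\eta_j|=O_P(n^{-\nu})$ for every $\nu<\min(\beta,8/15)$. Also $\eta_j$ is a function of the observations and auxiliary variables of the blocks $I_l$ with $|l-j|\le3$.

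Let $\mathbb P'$ be the law under which the observations in $[0,\gamma^*]$ form a Poisson process with the same mean measure. Since $0<G(\gamma^*)<1$, the binomial and Poisson laws of their number are mutually contiguous, by the local limit theorem. Given that number, the two laws of these observations agree. Hence $\sum|\eta_j|=O_{P'}(n^{-\nu})$.

Under $\mathbb P'$ the $\eta_j$ are finitely dependent. So both $\sum\eta_j$ and $\sum|\eta_j|$ have variance at most $Cd_n\mathbb E'\sum|\eta_j|$. If $n^\nu\mathbb E'\sum|\eta_j|$ were unbounded, Chebyshev's inequality would contradict $\sum|\eta_j|=O_{P'}(n^{-\nu})$. Therefore
$$\mathbb E'\sum|\eta_j|=O(n^{-\nu}),\qquad \operatorname{Var}'\sum\eta_j=O(d_nn^{-\nu}).$$
Since $\beta>1/3$, we may take $\nu>1/3$, and the variance is $o(1/n)$. Put $b_n=-\mathbb E'\sum\eta_j$. Then $\sum\eta_j=-b_n+o_P(n^{-1/2})$ under $\mathbb P'$, and by contiguity under $\mathbb P$. ∎

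**Proof of Theorem 3.2.** By (4.10) and Lemma 4.7, uniformly over $\mathcal M_n$,
$$\mu(\tilde S)-\mu(S)=\frac1n\sum_i\psi(T_i,\Delta_i)-\sum_j\chi(t_j)h_j^2Y_j+O_P(n^{-\nu})$$
for every $\nu<\min(\beta,8/15)$. With Lemma 4.8, this proves (i) and the upper bound in (ii).

For the lower bound we find many pairs of large jumps whose order the likelihood does not determine. Here $p(\gamma)\le5/4$. Fix $p'\in(p(\gamma),3/2)$ and a nondegenerate closed interval $J\subset(0,\gamma)$ on which $p<p'$. Let
$$h=n^{-1/3},\qquad N=n^{2/3},\qquad L_0=\log^{1/2}n .$$

For an order statistic $T_{(i)}\in J$, freeze $f$, $A$ and $B$ at $T_{(i)}$. Let $H^*$ be the piecewise linear interpolation of $fx^2/2$ at the integers. Define
$$X^*(x)=B\{H^*(x)-fx^2/2\}+K\operatorname{dist}(x,\mathbb Z)\,\mathbf 1,\qquad \Xi_i(l)=h^{-2}\{M_n(T_{(i+l)})-M_n(T_{(i)})\}.$$
The constants $\eta$ and $K$ are chosen below. Let $\mathcal T_i$ be the event that

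- (a) the ordered observations $i,i+1,i+2$ have types $3,1,2$;
- (b) $|\Xi_i(l)-X^*(l/N)|\le\eta$ for $|l|\le2L_0N$;
- (c) $\Xi_{ik}(l)\ge K|l|/N$ for $|l|\le N/2$ and $k=1,2$, except when $(k,l)=(2,1)$.

Suppose that $\mathcal T_i$ occurs and that the bounds in Lemma 4.5 and its proof hold. Define $\hat H$ from $\hat F_n$ as in (4.15), with $T_{(i)},h$ in place of $t_j,h_j$. For $|x|<L_0$, the last observation not exceeding $T_{(i)}+hx$ has index $i+N(x+o(1))$. By (4.6) and (b), $\hat H$ is a $2\eta$-solution on $(-L_0,L_0)$ for $V^*=fx^2/2+B^{-1}X^*$.

The pair $H^*$ is an exact solution for $V^*$. Lemma 4.1 with $M=C\log^{1/3}n$ gives $|\hat H-H^*|\le C\eta+o(1)$ on $[-1,1]$, where $C$ does not depend on $K$. On that interval $H^*=f|x|/2$. By convexity we can fix $\eta$ so small that $|\hat H_k'(\pm1/4)\mp f_k/2|\le f_k/4$.

Thus on the window $(T_{(i)}-h/4,T_{(i)}+h/4]$ each $\hat F_{nk}$ increases by at least $hf_k/2$. Also $|\hat F_n/\hat F_{n3}-F/F_3|\le C_0h$ there, with $C_0$ independent of $K$. Take $K=C_0+1$.

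Suppose $T_{(i+l+1)}$ lies in the window, $l\ne0$ and $(k,l)\ne(2,1)$. Then (c) gives
$$h^{-2}\{\lambda_{nk}(T_{(i+l)})-\lambda_{nk}(T_{(i)})\}\ge\Xi_{ik}(l)-C_0|l|/N>0 .$$
By (2.2), $\hat F_{nk}$ does not jump at $T_{(i+l+1)}$. So the whole increase of $\hat F_{n1}$ in the window occurs at $T_{(i+1)}$, and that of $\hat F_{n2}$ occurs at $T_{(i+2)}$. Call these jumps $a_1,a_2\ge ch$.

Move the jump $a_2$ to the midpoint of $(T_{(i)},T_{(i+1)})$. The only observation passed has type 1, so the likelihood is unchanged. In (2.1) a single factor changes, from $1-a_1/y$ to $1-a_1/(y-a_2)$, where $y=\hat F_{n3}(T_{(i)})$. This lowers the logarithm of the estimator by at least $a_1a_2\ge ch^2$ from $T_{(i+1)}$ onward.

It remains to count the events $\mathcal T_i$. Condition on the inspection times. Among the indices with $T_{(i)}\in J$, choose at least $cn/(L_0N)$ groups of $\lfloor N/2\rfloor$ consecutive indices, more than $5L_0N$ apart. Different groups are independent. Within a group the events $\mathcal T_i$ are disjoint, by (c) with $k=1$.

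By Lemma A.2, some $\mathcal T_i$ occurs in a given group with probability at least $N^{1-p'-o(1)}$. Since $p'<3/2$, Chebyshev's inequality shows that at least $n^{1-2p'/3-o(1)}$ of these events occur, with probability tending to one. Making the move at each of them gives an MLE with
$$\mu(\hat S_n)-\mu(\tilde S)\ge ch^2\,n^{1-2p'/3-o(1)}=n^{-(2p'-1)/3-o(1)} .$$
One of the two estimators has an error at least half as large. Let $p'\downarrow p(\gamma)$. ∎

**Proof of Theorem 3.3.** Let $\bar u=\bar F-F$. Replacing $\bar F_3$ by $F_3$ in the exponent of $S_n^*$ costs $O^*(n^{-2/3})$. The exponent then differs from the area term in (4.9) by
$$-\int_0^tF_3^{-2}(u_2-\bar u_2)\,d\bar u_1-\int_0^tF_3^{-2}\bar u_2\,du_1 .$$
Integrate the second term by parts. By (3.1), both terms are $O^*(n^{-1/2-\delta}+n^{-2/3})$. Hence (4.9) and (4.10) hold for $S_n^*$ without the area terms and with remainder $o_P(n^{-1/2})$. ∎

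**Proof of Corollary 3.1.** The first integral in (4.9) is $O^*(n^{-1/2})$ by (4.11). The second is $o_P(n^{-1/3})$ uniformly in $t$, by Lemmas 4.7 and 4.8 and because $\beta>1/3$. Since $S/F_3=1/Q$, the first claim follows. The second follows from [7, Theorem 1.8], as the stationary process $Z$ is almost surely continuous at $0$. ∎

## Appendix A. Technical proofs

**Lemma A.1.** *Let $n$ be large, and let every subinterval of $J_j$ of length $h_j$ contain an observation of type 3. Then any two local fits satisfy $|F^\circ-F^\bullet|\le n^{-2}$ on $[t_j-h_j,t_{j+1}]$.*

The hypothesis holds for all $j$ with probability tending to one, by the bound on $V_{n3}$ following (4.7).

*Proof.* Let $D=\lambda^\circ-\lambda^\bullet$ and $E=B^{-1}D=D-FD_+$. Each $F_k^\circ$ has a jump in every subinterval of length $\ell=Ch_j\log n$. Let $\tau\le t<\tau'$ be consecutive jumps, and let $y=F_k^\circ(t)$. On $[\tau,\tau')$,
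$$d(D_k-yD_+)=(F_k^\bullet-y)\,dV_{n3}/F_3^\bullet .$$
The integrand can change sign only from negative to positive. So $(D_k-yD_+)(t)$ is at most the larger of its values at $\tau-$ and $\tau'-$.

At those two points $D_k\le0$, which gives $E_k\le\bar q|E|$ for a constant $\bar q<1$. Since $|y-F_k|\le h_j\log n$ on $[\tau,\tau']$, the functions $D_k-yD_+$ and $E_k$ differ there by $o(1)|E|$. Exchanging the two fits, we conclude that
$$|E(t)|\le(\bar q+o(1))\sup_{|s-t|\le2\ell}|E(s)| .$$
Starting within $3h_j$ of $I_j$, this can be iterated $c\log^2n$ times. Hence $|D|\le n^{-5}$ there.

At an observation of type 3, the jump of $D$ is $n^{-1}(F^\bullet/F^\bullet_3-F^\circ/F^\circ_3)$. So $|F^\circ-F^\bullet|\le Cn^{-4}$ at these observations.

Between two consecutive observations of type 3, the $k$th component of a local fit can jump only at the first observation of type $k$, because afterwards $\lambda_k^\circ>0$. Its value at any point therefore equals its value at the preceding or the following observation of type 3, and the data alone determine which. The lemma follows. ∎

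**Lemma A.2.** *Fix $\eta,K>0$, and let the inspection times satisfy the bound on $G_n$ following (4.7). Then, uniformly in $i$ with $T_{(i)}\in J$,*
$$\mathbb P(\mathcal T_i\mid T_1,\dots,T_n)\ge N^{-p'-o(1)} .$$

*Proof.* Passing to subsequences, we may assume that $T_{(i)}\to t\in J$. The forward and backward walks $R(l)=\sqrt N\,\Xi_i(\pm l)$ are independent. It suffices to bound the probability of the conditions on each of them from below by $N^{-p'/2-o(1)}$. Their steps are independent, centered and bounded. The covariances of the steps converge uniformly to $(B\Sigma B^\top)(t)$, which has correlation $\rho(t)$.

Let $\mathcal K$ be a compact square in the open quadrant whose interior contains $\mathbf 1$ and $F(t)/F_3(t)$. By (C2) and $p(t)<p'$, there is an integer $a\ge2$ with the following property. From any point of $\mathcal K$, the limiting Brownian motion stays in the quadrant until time $a^2$ and ends in the interior of $a\mathcal K$ with probability greater than $a^{-p'}$. By compactness and lower semicontinuity, the quadrant can be replaced by $(c_1,1/c_1)^2$ for some $c_1>0$.

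This set of paths is open. By the invariance principle there is an integer $s_0$ such that the following holds for large $n$ and all integers $s$ with $s_0\le s\le\sqrt N/a$. From any point of $s\mathcal K$, the walk stays in $s(c_1,1/c_1)^2$ for $a^2s^2$ steps and ends in $as\mathcal K$ with probability at least $a^{-p'}$. We now impose conditions in three stages.

*First stage.* Let the first $2s_0$ forward steps have types $1,2,1,2,\dots$, and let the first $s_0$ backward steps have type 3. This has probability at least $c$. It gives (a), respects (b) and (c) for large $n$, and brings the walk to $s_0\mathcal K$.

*Second stage.* Fix a small $\delta>0$. Use the event above for $s=s_0,as_0,a^2s_0,\dots$, until the walk reaches $s\mathcal K$ with $\delta\sqrt N/a<s\le\delta\sqrt N$. This has probability at least $N^{-p'/2}$ and ends by step $3\delta^2N$. During this stage
$$R_k(l)\ge c_1\sqrt l/(2a),\qquad |R(l)|\le\delta\sqrt N/c_1,\qquad X^*(\pm l/N)=O(\delta^2).$$
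So (b) and (c) hold if $\delta$ is small. At the end, both coordinates of $\Xi_i-X^*$ lie in $[c_2\delta,\eta/2]$ for some $c_2>0$.

*Third stage.* Require $\Xi_i-X^*$ to stay within $c_2\delta$ of its current value until step $2L_0N$. This gives (b). It also gives (c), since $X_k^*(x)\ge K|x|$ for $|x|\le1/2$.

The function $X^*$ is periodic and Lipschitz. Consider a stretch of $\lceil N\rceil$ steps that starts in the inner half of this tube. By the invariance principle, the walk stays in the tube and ends in its inner half with probability at least $c$. So the third stage has probability at least $e^{-CL_0}=N^{-o(1)}$.

Multiplying the three bounds proves the lemma. ∎
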